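# Local Minima of Recurrent Value Functions: A Sharp Threshold for Learning the Emphasis

Claude

*Autonomous unpublished manuscript*

## Abstract

A Recurrent Value Function (RVF) smooths value estimates along a trajectory, and a trainable emphasis function $\beta$ sets the amount of smoothing. The original convergence analysis holds $\beta$ fixed. We determine how far guarantees extend when $\beta$ is learned by minimizing the squared value error. We consider episodic tasks with distinguished start observations, tabular parameters, and exact or Monte Carlo targets. First, we confine the emphasis to an interval $[a,b]$ with $a>0$. On tasks that some RVF in this range fits exactly, spurious local minima are impossible if and only if $b\le a(3-2a)^2$. For small $a$, the emphasis may therefore vary by a factor of about nine and no more. Strictly below this threshold, we find the exact worst-case ratio between the loss of a local minimum and the optimal loss, over all tasks. Finally, we give two exactly representable tasks for an unrestricted sigmoid emphasis. One has a local minimum that is almost as bad as predicting zero. In the other, gradient flow sends the value table to infinity from an open set of initializations.

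## 1 Introduction

When observations are noisy or aliased, earlier value estimates can be more informative than the current one. Thodoroff et al. [1] use this in Recurrent Value Functions, which average the current estimate with the previous prediction. The weight of the current estimate is called the emphasis. It depends on the observation and is trained together with the values. The intended outcome is a high emphasis on important observations and a low emphasis on uninformative ones.

The convergence analysis in [1] assumes a fixed emphasis, so it does not cover this mechanism. Once the emphasis is trained, the loss is nonconvex even with exact targets. There is reason to hope that the nonconvexity is harmless. The model has one scalar of memory, and first-order filters with constant coefficients satisfy a classical condition that excludes spurious minima [2, 3].

We show that this hope is justified up to an exact limit on how selective the emphasis may be. Past that limit, a constant emphasis can be a strict local minimum although a selective emphasis would fit the values perfectly.

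Our contributions, for tabular RVFs on episodic tasks with unbiased targets, are as follows. We characterize the emphasis ranges that have no spurious local minima on representable tasks (Theorem 1). Strictly inside this region, we compute the exact worst-case approximation factor of local minima on arbitrary tasks (Theorem 2). We also show that projected stochastic gradient descent achieves this factor after a change of coordinates (Corollary 1). Finally, we show how learning can fail when the range is unrestricted (Theorems 3 and 4).

## 2 Technical Background

A *task* is a finite Markov reward process, obtained by fixing a policy $\pi$, together with an observation map. An episode visits states $s_0,\dots,s_T$ and produces observations $o_0,\dots,o_T$. Different states may share an observation. The target at time $t$ is the true value $v_t=V^\pi(s_t)$, for any fixed discount $\gamma\in[0,1]$.

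An RVF has a value table $V$ and an emphasis table $\beta$, both indexed by observations. Its predictions, written $V^\beta(s_t)$ in [1], are
$$y_0=V(o_0),\qquad y_t=\beta(o_t)V(o_t)+(1-\beta(o_t))\,y_{t-1}.$$
Both tables are trained on the loss of [1, Eq. 4], which up to normalization is
$$L=\mathbb E[\ell],\qquad \ell=\frac12\sum_{t=0}^T\epsilon_t^2,\qquad \epsilon_t=y_t-v_t.$$
Replacing $v_t$ by the Monte Carlo return gives an unbiased estimate of $\nabla L$, because $y_t$ and its gradient depend only on $s_0,\dots,s_t$.

## 3 Learning the Emphasis Function

We make two assumptions. The first avoids questions of integrability.

**Assumption 1.** Episode lengths are bounded.

The second reflects that the first step of an RVF uses no emphasis. It can always be arranged by adding a start flag to the observation.

**Assumption 2.** Observations that occur at time $0$ do not occur later. We call them *start* observations and call the others *gated*.

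Fix $0<a<b\le1$ and require $\beta(o)\in[a,b]$. For gated observations put $u(o)=\beta(o)V(o)$ and $\lambda(o)=1-\beta(o)$. For start observations put $u(o)=V(o)$. Writing $\lambda_t=\lambda(o_t)$, we have
$$y_0=u(o_0),\qquad y_t=u(o_t)+\lambda_ty_{t-1}.$$
The parameter $x=(u,\lambda)$ ranges over the convex set $X$ in which $u$ is free and
$$\lambda(o)\in[l,c],\qquad l=1-b,\quad c=1-a.$$

A point $x$ is *stationary* if $\langle\nabla L(x),x'-x\rangle\ge0$ for all $x'\in X$. The change of coordinates is a diffeomorphism, so stationary points and local minima agree with those in the coordinates $(V,\beta)$. A task is *representable* if some point of $X$ has zero loss.

Backpropagation through time computes $p_0,\dots,p_T$ from
$$p_{T+1}=0,\qquad \epsilon_t=p_t-\lambda_{t+1}p_{t+1},\tag{1}$$
and gives
$$\partial_{u(o)}\ell=\sum_{t:\,o_t=o}p_t,\qquad \partial_{\lambda(o)}\ell=\sum_{t:\,o_t=o}p_ty_{t-1}.\tag{2}$$

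We compare the *learner* $x$ with a *comparator* $x^*=(u^*,\mu)$, which has predictions $y^*$ and errors $\epsilon^*$. Let $e=y-y^*=\epsilon-\epsilon^*$. Define $\xi_0=e_0$ and, for $t\ge1$,
$$\xi_t=u(o_t)-u^*(o_t)+(\lambda_t-\mu_t)y_{t-1}=e_t-\mu_te_{t-1}.\tag{3}$$
Equation (2) and summation by parts give
$$\langle\nabla\ell(x),x-x^*\rangle=\sum_tp_t\xi_t=\langle q,e\rangle,\qquad q_t=p_t-\mu_{t+1}p_{t+1}.\tag{4}$$

### Sharp guarantees

**Theorem 1.** *Let $0<a<b\le1$.*

*(a) If $b\le a(3-2a)^2$, then every stationary point of every representable task has zero loss.*

*(b) If $b>a(3-2a)^2$, then some representable task has a strict local minimum over $X$ with positive loss and constant emphasis $\beta\equiv a$.*

For $b=1$ the condition in (a) reads $a\ge1-\sqrt3/2\approx0.134$. As $a\to0$, the largest admissible ratio $b/a$ tends to $9$.

To treat tasks that are not representable, define
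$$R(a,b)=\begin{cases}1+\dfrac{(b-a)^2}{2ab}, & b\le a(3-2a),\\[3mm] 1+\dfrac{2(1-a)^2(b-a)}{a(3-2a)^2-b}, & a(3-2a)<b<a(3-2a)^2.\end{cases}$$

**Theorem 2.** *Let $0<a<b\le1$ with $b<a(3-2a)^2$, and let $R=R(a,b)$.*

*(a) For every task and all $x,x^*\in X$,*
$$L(x)\le R^2L(x^*)+R\,\langle\nabla L(x),x-x^*\rangle.\tag{5}$$
*In particular, every stationary point satisfies $L(x)\le R^2\inf_XL$.*

*(b) For every $\rho<R^2$, some task with $\inf_XL>0$ has a strict local minimum $x$ over $X$ with $L(x)>\rho\inf_XL$.*

The factor does not depend on the horizon or the number of observations. Table 1 lists some values.

| Emphasis range | Worst-case loss ratio of a local minimum |
|---|---|
| $[1/2,\,1]$ | $25/16$ |
| $[1/4,\,1]$ | $25/4$ |
| $[1/5,\,1]$ | $(43/11)^2\approx15.3$ |
| $[1/10,\,1]$ | infinite |
| $[a,\,\tau a]$ as $a\to0$, for $3\le\tau<9$ | $\big((7+\tau)/(9-\tau)\big)^2$ |

*Table 1: Consequences of Theorems 1 and 2.*

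Inequality (5) also gives a guarantee for training values and emphasis jointly. Add the constraint $|V(o)|\le B$. On gated observations it reads $|u(o)|\le B(1-\lambda(o))$, so it defines a compact convex set $X_B\subset X$. Let $D$ be its diameter, and let $G$ bound the norms of the Monte Carlo gradients on it.

**Corollary 1.** *Let $b<a(3-2a)^2$. Run projected stochastic gradient descent on $X_B$ in the coordinates $(u,\lambda)$, using $K$ independent episodes, Monte Carlo targets and step size $D/(G\sqrt K)$. From any initialization, the iterates satisfy*
$$\frac1K\sum_{j=1}^K\mathbb E\,L(x_j)\le R^2\min_{X_B}L+\frac{RDG}{\sqrt K}.$$

When full emphasis is allowed, the failure in Theorem 1(b) requires aliasing.

**Proposition 1.** *If $b=1$ and $v_t$ is a function of $o_t$, then every stationary point has zero loss, for every $a\in(0,1)$.*

We sketch the arguments here and give them in full in Appendices A.1 and A.2. By (1) and (4), the vectors $\epsilon$ and $q$ come from the same sequence $p$, filtered by two different sequences of gates. A telescoping identity bounds the angle between them, and the bound reaches a right angle exactly at the threshold.

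A large angle only shows that one descent direction fails. For the lower bounds, we must block every feasible direction of a learner that has two free parameters per gated observation. We do so by reusing each observation in several contexts, and then cancelling the remaining value gradients with short episodes of negligible loss.

## 4 Related work

RVFs were introduced in [1]. The natural value approximators of Xu et al. [4] also combine past and present estimates through a learned weight. Anand and Precup [5] and Chelu et al. [6] prove stability results for temporal-difference methods with a prescribed state-dependent weighting. These results do not address the loss surface of a learned emphasis.

The closest earlier work is in system identification. Söderström and Stoica [2] relate the shape of the output-error loss to a passivity condition. Hardt, Ma and Recht [3] show that a positive-real condition makes the idealized risk of a well-specified, time-invariant linear system weakly quasi-convex, and they derive rates for stochastic gradient descent. We take from this work the idea of testing the gradient against $x-x^*$, and (4) is a time-varying form of their calculation. For first-order systems their condition asks that $\operatorname{Re}\frac{z-\mu}{z-\lambda}$ be positive on the unit circle, which holds for all $\lambda,\mu\in[0,1)$. Fan and Nayeri [7] exhibit local minima for time-invariant filters of higher order. Our threshold arises at order one from the dependence of the gate on the input. It is necessary as well as sufficient, and Theorem 2 covers misspecified models with the optimal constant.

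The RVF recursion is also one channel of the minGRU of Feng et al. [8]. Fan et al. [9] study the decay of gate gradients in such models. Li et al. [10] analyze the loss of gated linear attention for in-context learning. We are not aware of an earlier sharp gate-range threshold or exact approximation factor for the local minima of a gated recurrence.

We use three standard tools: a storage-function argument [11], the analysis of online gradient descent [12], and averaging over an almost translation-invariant (Følner) set. The first branch of $R$ coincides with the constant in the Pólya–Szegő reverse Cauchy–Schwarz inequality.

## 5 Examples

The minima in Theorems 1(b) and 2(b) lie at the ends of the allowed range. The multi-chain experiment in [1] uses $\beta(o)=\operatorname{sigmoid}(\omega(o))$ with no further restriction. This section shows that removing the restriction does not remove the failures. Both examples are collections of deterministic chains with aliased observations. The proofs are in Appendix A.3.

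### 5.1 A local minimum that explains almost nothing

Let $L_0$ denote the loss of always predicting zero.

**Theorem 3.** *For every $\delta\in(0,1)$ there is a task with five observations such that:*

- *an RVF with emphasis in $(0,1)$ has zero loss;*
- *an ordinary value table, with $\beta\equiv1$, has loss at most $\delta L_0$;*
- *the loss in $(V,\omega)$ has a strict local minimum, at finite parameters, with loss at least $(1-\delta)L_0$.*

The task contains one rarely visited state of very large value, followed by a sharp drop. This is the kind of cliff that motivates a learned emphasis in [1]. At the local minimum, the learner smooths across the drop and compensates by severely underestimating the value before it.

### 5.2 Divergence with exact targets

**Theorem 4.** *There is a task with nine observations and episodes of at most eight steps, fitted exactly by an RVF with emphasis in $(0,1)$, with the following property. From a nonempty open set of initializations, gradient flow on $L$ in $(V,\omega)$ satisfies*
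$$\min_o\beta(o)\to0,\qquad \max_o|V(o)|\to\infty,$$
*and the loss stays bounded away from zero.*

The predictions remain bounded in this example, because the growth of $V$ offsets the collapse of $\beta$. No bootstrapping or off-policy sampling is involved.

## 6 Discussions and Future Work

**Choosing the range:** An RVF is meant to overwrite its memory at some observations and nearly ignore others. If complete overwriting is allowed, a guarantee for all representable tasks requires every observation to receive an emphasis of at least $1-\sqrt3/2$. Guarantees for more selective RVFs need assumptions on the task or the initialization, or a different training method.

**Noisy observations:** The upper bounds hold episode by episode for arbitrary targets. We may therefore replace $v_t$ by $\mathbb E[v_t\mid o_0,\dots,o_t]$, which changes $L$ by a constant. Theorems 1(a) and 2(a) then apply to the excess loss over the best predictor based on the observation history.

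**Open cases:** We have not treated bootstrapped targets, truncated backpropagation or neural parametrizations. We also have not determined the range at which spurious minima first appear in the interior of $X$.

**Conclusion:** For episodic tabular RVFs with unbiased targets, representable tasks are free of spurious local minima exactly when $b\le a(3-2a)^2$. Strictly below this threshold, the worst-case loss ratio of a local minimum is exactly $R(a,b)^2$.

## A Appendix

### A.1 Upper bounds

#### A.1.1 Constants

Define
$$m=\frac{c+l}2,\quad h=\frac{c-l}2,\quad \sigma=\max(m,c^2),\quad \kappa=1-\sigma,\quad r=\frac\sigma m,\quad k=\frac{h^2}{\kappa(1-m^2/\sigma)}.$$
Since $0\le l<c<1$, all of these are positive and $r\ge1$. The condition $m\ge c^2$ is equivalent to $b\le a(3-2a)$.

If $m\ge c^2$, then $r=1$ and $k=\big((b-a)/(b+a)\big)^2<1$. Otherwise
$$k=\frac{c^2(c-l)}{(1-c^2)(3c+l)},\qquad 1-k=\frac{3c+l-4c^3}{(1-c^2)(3c+l)}.$$
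Expanding gives
$$3c+l-4c^3=a(3-2a)^2-b.\tag{6}$$
In both cases, $1-k$ has the sign of $a(3-2a)^2-b$. When $k<1$, substitution gives $R=(1+k)/(1-k)$.

#### A.1.2 The angle bound

**Lemma 1.** *Let $\epsilon$ and $q$ be given by (1) and (4), with all gates in $[l,c]$. Then*
$$\langle\epsilon,q\rangle\ge\frac{1-k}{2(1+k)}\big(\|\epsilon\|^2+\|q\|^2\big),$$
*and the inequality is strict unless $\epsilon=0$.*

*Proof.* For $\lambda,\mu\in[l,c]$ put
$$\bar m=\frac{\lambda+\mu}2,\qquad \bar h=\frac{\lambda-\mu}2,\qquad \psi=\kappa\Big(1-\frac{\bar m^2}\sigma\Big)-\frac{\bar h^2}k.$$
The function $\psi$ is concave in $(\lambda,\mu)$. It vanishes at $(c,l)$ and $(l,c)$. It is nonnegative at $(c,c)$ and $(l,l)$ because $\sigma\ge c^2$. Hence $\psi\ge0$ on $[l,c]^2$.

For all real $P,Q$,
$$(P-\bar mQ)^2-\frac{\bar h^2}kQ^2=\kappa(P^2-Q^2)+\sigma\Big(P-\frac{\bar m}\sigma Q\Big)^2+\psi Q^2.$$
Apply this with $P=p_t$, $Q=p_{t+1}$ and the gates at time $t+1$, taking both gates at time $T+1$ to be $c$. Summing over $t$ gives
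$$\frac14\|\epsilon+q\|^2-\frac1{4k}\|\epsilon-q\|^2=\kappa p_0^2+\sum_{t=0}^T\Big[\sigma\Big(p_t-\frac{\bar m_{t+1}}\sigma p_{t+1}\Big)^2+\psi_{t+1}p_{t+1}^2\Big]\ge0.$$
This rearranges to the stated inequality.

In case of equality, every term on the right vanishes, so $p_0=0$. Suppose $p_t=0$. If $\bar m_{t+1}>0$, the square forces $p_{t+1}=0$. If $\bar m_{t+1}=0$, both gates vanish, so $\psi_{t+1}=\kappa>0$ and again $p_{t+1}=0$. Thus $p=0$ and $\epsilon=0$. ∎

#### A.1.3 Consequences

*Proof of Theorem 1(a).* Let $L(x^*)=0$, so that $e=\epsilon$. Since $k\le1$, Lemma 1 and (4) give $\langle\nabla\ell(x),x-x^*\rangle\ge0$, strictly on every episode with $\epsilon\ne0$. A point with positive loss is therefore not stationary. ∎

*Proof of Theorem 2(a).* Use (4), Lemma 1 and $\langle q,\epsilon^*\rangle\le\frac1{2R}\|q\|^2+\frac R2\|\epsilon^*\|^2$ to obtain
$$\langle\nabla\ell(x),x-x^*\rangle=\langle q,\epsilon\rangle-\langle q,\epsilon^*\rangle\ge\frac{\ell(x)}R-R\,\ell(x^*).$$
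Taking expectations gives (5). ∎

*Proof of Corollary 1.* Let $x^*$ minimize $L$ on $X_B$, let $g_j$ be the stochastic gradient, and let $\alpha$ be the step size. Projection is nonexpansive, so
$$2\alpha\langle g_j,x_j-x^*\rangle\le\|x_j-x^*\|^2-\|x_{j+1}-x^*\|^2+\alpha^2G^2.$$
Summing and using unbiasedness gives $\sum_j\mathbb E\langle\nabla L(x_j),x_j-x^*\rangle\le DG\sqrt K$. Now apply (5). ∎

*Proof of Proposition 1.* Take $\mu\equiv0$ and $u^*(o_t)=v_t$. Then $q=p$ and $e=\epsilon$. By (1),
$$2\langle p,\epsilon\rangle-\|\epsilon\|^2=\sum_t\big(p_t^2-\lambda_{t+1}^2p_{t+1}^2\big)\ge0.$$
Hence $\langle\nabla L(x),x-x^*\rangle\ge L(x)$. ∎

### A.2 Lower bounds

#### A.2.1 Building tasks and certifying minima

Any finite list of observation sequences, with positive weights and arbitrary real targets, defines a task. Give each sequence its own deterministic chain of states, chosen with probability proportional to its weight. Let the reward at step $t$ be $v_t-\gamma v_{t+1}$, where $v_{T+1}=0$. The true values are then the prescribed targets. We leave the weights unnormalized, which only rescales $L$.

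**Lemma 2.** *Suppose every observation occurs at time $0$ or $1$ of some episode. Let $x=(u,\lambda)$ satisfy $\partial_{u(o)}L=0$ for all $o$. Suppose that for each gated $o$, either $\lambda(o)=c$ and $\partial_{\lambda(o)}L<0$, or $\lambda(o)=l$ and $\partial_{\lambda(o)}L>0$. Then $x$ is a strict local minimum over $X$. This also holds when $c=1$.*

*Proof.* For fixed $\lambda$, the map from $u$ to the predictions is linear. The predictions at times $0$ and $1$ determine $u$, so the map is injective. Thus $L(\cdot,\lambda)$ is strictly convex, and $u$ is its unique minimizer.

The signs of the gate derivatives persist in a small box around $x$. For feasible $(u',\lambda')$ in that box,
$$L(u',\lambda')\ge L(u',\lambda)\ge L(u,\lambda).$$
The first inequality is strict if $\lambda'\ne\lambda$, and the second is strict if $u'\ne u$. ∎

#### A.2.2 Proof of Theorem 1(b)

By (6), the hypothesis is $l<4c^3-3c$. The construction uses only this inequality and $0\le l<c\le1$. We will need the case $c=1$ for Theorem 4.

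Let $r=c^2/m$. Since $c+l<4c^3-2c\le2c^3$, we have $cr>1$, and hence $r>1$.

All targets will be the predictions of a comparator $x^*\in X$. The task is then representable and $e=\epsilon$. The learner has $\lambda\equiv c$.

**Step 1: an error pattern.** For integers $n\ge2$ and $N\ge3$, let $\nu=\big(\sum_{j=0}^Nc^{2j}\big)^{-1}$ and set
$$\epsilon_0=0,\qquad \epsilon_t=(1-cr)r^{t-n}\ \ (1\le t<n),\qquad \epsilon_t=\nu c^{t-n}\ \ (n\le t\le n+N).$$
Equation (1) gives $p_t=r^{t-n}$ for $1\le t\le n$, and $p_t>0$ for $n<t\le n+N$.

Put $\xi_t=\epsilon_t-l\epsilon_{t-1}$ for $1\le t\le n$. Then $\xi_t<0$ for $t<n$, and summation by parts gives
$$\Delta:=\sum_{t=1}^np_t\xi_t=\nu+(1-cr)(1-lr)\sum_{j=1}^{n-1}r^{-2j}.\tag{7}$$
We have $(1-cr)(1-lr)=(1-c^2)^2-h^2r^2$. As $n,N\to\infty$, therefore,
$$\Delta\to1-c^2+\frac{(1-c^2)^2-h^2r^2}{r^2-1}=\frac{r^2}{r^2-1}\cdot\frac h{2c^2}\,(3c+l-4c^3)<0.$$
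Fix $n,N$ with $\Delta<0$.

**Step 2: making every gate derivative negative.** Define $y_{t-1}=\xi_t/(c-l)$ for $1\le t\le n$. Introduce the following observations, each with $u^*=u$. The number $U\ge1$ is chosen below.

| Observation | $u=u^*$ | Comparator gate $\mu$ |
|---|---|---|
| $\mathsf O$ (start) | $0$ | none |
| $\mathsf A_j$, $1\le j<n$ | $y_j-cy_{j-1}$ | $l$ |
| $\mathsf F$ | $y_0$ | $c$ |
| $\mathsf G$ | $-U$ | $c$ |

For each $1\le j<n$, include the episode
$$\mathsf O,\ \mathsf F,\ \mathsf A_1,\dots,\mathsf A_{n-1},\ \mathsf A_j,\ \underbrace{\mathsf G,\dots,\mathsf G}_{N-1},\ \mathsf F$$
with weight $\pi_j=p_j\xi_j\big/\sum_{t=1}^{n-1}p_t\xi_t$. These weights are positive and sum to one.

Number the steps of these episodes from $-1$. The learner's predictions at times $0,\dots,n-1$ are then $y_0,\dots,y_{n-1}$. By (3), its errors satisfy $\epsilon_t=l\epsilon_{t-1}+(c-l)y_{t-1}$ for $1\le t\le n$, and $\epsilon_t=c\epsilon_{t-1}$ afterwards. They are thus the errors of Step 1, for every $j$ and $U$. By (2),
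$$\partial_{\lambda(\mathsf A_j)}L=\frac{p_j\xi_j+\pi_jp_n\xi_n}{c-l}=\frac{\pi_j\Delta}{c-l}<0.$$

As $U\to\infty$, the predictions up to time $n$ are unchanged and the later ones tend to $-\infty$. The later $p_t$ are positive and do not depend on $U$. Since $N\ge3$, both $\mathsf F$ and $\mathsf G$ occur after time $n+1$. We can therefore fix $U$ so that their gate derivatives are negative too.

**Step 3: symmetry.** For every observation $o\ne\mathsf O$, introduce a mirror observation $\bar o$ with the same gates and with $u,u^*$ negated. Set $\bar{\mathsf O}=\mathsf O$. Every episode, including those added below, is accompanied by its mirror image with the same weight. Mirroring negates $y$ and $p$, so
$$\partial_{u(\bar o)}L=-\partial_{u(o)}L,\qquad \partial_{\lambda(\bar o)}L=\partial_{\lambda(o)}L.$$
In particular $\partial_{u(\mathsf O)}L=0$, and all gate derivatives are negative.

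**Step 4: cancelling the value derivatives.** Add a start observation $\mathsf S$ and its mirror, with $u(\mathsf S)=\eta>0$ and $u^*(\mathsf S)=(1+ch)\eta$. In the episode $(\mathsf S,o)$,
$$p_1=\eta\chi(o),\qquad p_0=\eta c\,(\chi(o)-h),\qquad\text{where }\chi(o)=c-(1+ch)\mu(o).$$
If $\mu(o)=c$, then $\chi(o)=-c^2h$. If $\mu(o)=l$, then $\chi(o)-h=h(1-cl)>0$. So $\chi$ never vanishes.

Adding episodes with weight $W/\eta$, together with their mirrors, has these effects:

1. The episode $(\mathsf S,o)$ changes $\partial_{u(o)}L$ by $W\chi(o)$, and $(\bar{\mathsf S},o)$ changes it by $-W\chi(o)$. Gated observations other than $o,\bar o$ are unaffected.
2. The one-step episode $(\mathsf S)$ decreases $\partial_{u(\mathsf S)}L$ by $Wch$.
3. The episodes $(\mathsf S,\mathsf A_1)$ and $(\mathsf S,\bar{\mathsf A}_1)$ together increase $\partial_{u(\mathsf S)}L$ by $2Wch(1-cl)$. They leave the value derivatives of all gated observations unchanged.

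First add every episode $(\mathsf S,o)$ with $W=1$, so that the occurrence condition of Lemma 2 holds. Use move 1 to make the value derivative of each gated observation zero. Then use move 2 or 3 to do the same for $\mathsf S$.

The required numbers $W$ do not depend on $\eta$. Each added two-step episode contributes $W\eta\chi(o)$ to a gate derivative. For small $\eta$, all gate derivatives therefore remain negative, and Lemma 2 applies. The loss is positive because $\epsilon_n=\nu>0$. ∎

#### A.2.3 Proof of Theorem 2(b)

Here $k<1$. We build one task for each $n\ge2$. The notation $O(1)$ hides constants that depend only on $a$ and $b$.

**Step 1: an error pattern.** Let $\theta=\sigma+k\kappa\in(0,1)$. Let $\zeta_1,\dots,\zeta_n$ be the stationary symmetric Markov chain on $\{\pm1\}$ with $\mathbb E[\zeta_{t+1}\mid\zeta_t]=\theta\zeta_t$. Choose $N\ge1$ with $r^nc^N\le1$, and put $T=n+N$. Set
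$$(\lambda_t,\mu_t)=\begin{cases}(m+h\zeta_t,\ m-h\zeta_t),&1\le t\le n,\\ (c,c),&n<t\le T,\end{cases}\qquad p_t=\begin{cases}r^t,&0\le t\le n,\\ r^nc^{t-n},&n<t\le T.\end{cases}$$

Define $\epsilon$ and $q$ by (1) and (4). For $0\le t<n$,
$$\epsilon_t=r^t(\kappa-hr\zeta_{t+1}),\qquad q_t=r^t(\kappa+hr\zeta_{t+1}).\tag{8}$$
For $n\le t<T$ we have $\epsilon_t=q_t=(1-c^2)p_t$, and $\epsilon_T=q_T=p_T\le1$. Put $\zeta_{n+1}=0$. If $\sigma=c^2$, then (8) also holds at $t=n$. Otherwise $r=1$, and it holds there up to $O(1)$.

Now define
$$e_0=0,\qquad e_t=\epsilon_t-q_t/R\ \ (1\le t<T),\qquad e_T=ce_{T-1},$$
and let $\epsilon^*=\epsilon-e$ and $\xi_t=e_t-\mu_te_{t-1}$. Then $\xi_t=0$ for $t>n$. Negating all signs exchanges $\epsilon$ and $q$, so
$$E_n:=\mathbb E\|\epsilon\|^2=\mathbb E\|q\|^2\ge n\kappa^2,\qquad \mathbb E\|\epsilon^*\|^2=E_n/R^2+O(1).\tag{9}$$

Let $C=1+1/R$. Since $(R-1)/(R+1)=k$, equation (8) gives $e_t=Cr^t(k\kappa-hr\zeta_{t+1})$ for $1\le t\le n$. Using $k\kappa(1-m/r)=h^2$, we obtain
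$$p_t\xi_t=\frac{Ch}r\big(\theta r^{2t}\zeta_t-r^{2t+2}\zeta_{t+1}\big),\qquad 2\le t\le n.$$
Both formulas are exact, except for an $O(1)$ error at $t=n$ when $r=1$. Also $p_1\xi_1=O(1)$. For each sign $\zeta$, the following sum therefore telescopes:
$$g_\zeta:=\sum_{t=1}^n\mathbb E\big[p_t\xi_t\mathbf 1\{\zeta_t=\zeta\}\big]=\frac{Ch\theta\zeta}{2r}\Big(\sum_{t=2}^nr^{2t}-\sum_{t=2}^{n-1}r^{2t+2}\Big)+O(1)=O(1).\tag{10}$$

**Step 2: observations.** We use three kinds of observation and keep only those that occur. Here $i$ and $j$ are real labels.

- The start observation $[i]$ has $u=u^*=i$.
- The observation $\mathsf Z$ acts as $y\mapsto cy$ for both RVFs.
- The observation $(\zeta,i,j)$ acts as $y\mapsto j+(m+h\zeta)(y-i)$ for the learner, and as $y^*\mapsto j+(m-h\zeta)(y^*-i)$ for the comparator.

For $1\le t\le n$ put $w_t=\xi_t/(2h\zeta_t)$ and $d_t=w_{t+1}-\lambda_tw_t$, with $w_{n+1}=0$. The $d_t$ take finitely many values, which generate a free abelian subgroup of $\mathbb R$. Let $\Gamma$ be a box in a basis of this group. As its side lengths grow, $|(\Gamma+d)\triangle\Gamma|/|\Gamma|\to0$ for each of these values $d$. Choose the box so large that
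$$\sum_{t=1}^n\mathbb E\Big[|p_t\xi_t|\,\frac{|(\Gamma+d_t)\triangle\Gamma|}{|\Gamma|}\Big]\le1.\tag{11}$$

Draw $I_1,\dots,I_{n+1}$ uniformly from $\Gamma$, independently of each other and of the signs. With weight equal to its probability, include the episode
$$o_0=[I_1+w_1],\qquad o_t=(\zeta_t,I_t,I_{t+1}+d_t)\ \ (1\le t\le n),\qquad o_t=\mathsf Z\ \ (n<t\le T).$$
Induction gives $y_{t-1}=I_t+w_t$ for $1\le t\le n+1$, and $y_t-y_t^*=e_t$ for all $t$. Choose the targets $v_t=y_t-\epsilon_t$. The two RVFs then have the errors $\epsilon$ and $\epsilon^*$ of Step 1.

For $o=(\zeta,i,j)$, let $H(o)$ be the weighted sum of $p_t\xi_t$ over all visits to $o$. At such a visit $\xi_t=2h\zeta(y_{t-1}-i)$, so
$$H(o)=2h\zeta\,\big(\partial_{\lambda(o)}L-i\,\partial_{u(o)}L\big).\tag{12}$$
For the episodes included so far and $i\in\Gamma$,
$$H(\zeta,i,j)=\frac1{|\Gamma|^2}\sum_{t=1}^n\mathbb E\big[p_t\xi_t\mathbf 1\{\zeta_t=\zeta\}\mathbf 1\{j\in\Gamma+d_t\}\big].$$
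By (11), replacing $\Gamma+d_t$ with $\Gamma$ changes these numbers by at most $1$ in total absolute value. Together with (10), this gives
$$\sum_o|H(o)|\le|g_{+1}|+|g_{-1}|+1=O(1).$$

**Step 3: corrections.** We add short episodes, specifying their targets through the learner's errors.

1. For each $o=(\zeta,i,j)$, add $([i+1],o)$ with errors $(0,-2h\zeta)$ and weight $W_o>|H(o)|/(4h^2)$. This lowers $H(o)$ by $4h^2W_o$ and makes it negative. We can choose $\sum_oW_o=O(1)$. The comparator's errors are $(0,-4h\zeta)$, so its loss grows by $O(1)$.
2. Add $([i],\mathsf Z)$ with errors $(0,-1)$ and weight $1$, taking $i$ so large that $\partial_{\lambda(\mathsf Z)}L<0$. The comparator's loss grows by $1/2$.
3. For each gated $o$, let $f$ be the current value of $\partial_{u(o)}L$. Add $([i],o)$ with errors $(0,-f/W)$ and weight $W$, where $i$ is the middle label of $o$, or $i=0$ if $o=\mathsf Z$. This makes $\partial_{u(o)}L$ zero and changes neither $H$ nor $\partial_{\lambda(\mathsf Z)}L$. The two RVFs agree on this episode, so the comparator's loss grows by $f^2/(2W)$.
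4. Cancel the value derivative $f$ of each start observation in the same way, using a one-step episode with error $-f/W$ and weight $W$.

Take the weights in items 3 and 4 so large that their total cost is at most $1$.

All value derivatives now vanish. By (12), the gate derivatives have the signs required in Lemma 2, and item 3 supplies the occurrence condition. So $x$ is a strict local minimum. By (9),
$$L(x)\ge\frac{E_n}2,\qquad \inf_XL\le L(x^*)\le\frac{E_n}{2R^2}+O(1).$$
The infimum is positive by part (a). Since $E_n\to\infty$, the ratio exceeds any given $\rho<R^2$ for large $n$. ∎

### A.3 Examples

#### A.3.1 Proof of Theorem 3

Use start observations $\mathsf S_0,\mathsf S_1,\mathsf S_2$ and gated observations $\mathsf D,\mathsf Z$. There are five episodes of weight $1$. They consist of the prefixes
$$\mathsf S_0,\qquad \mathsf S_1,\qquad \mathsf S_0\mathsf D,\qquad \mathsf S_1\mathsf D\mathsf D,\qquad \mathsf S_2\mathsf D,$$
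each followed by $n\ge2$ copies of $\mathsf Z$.

Let $M=n^{3/4}$. The targets are the predictions of the RVF with start values $0,1,M$ and
$$u^*(\mathsf D)=-\tfrac12,\qquad \mu(\mathsf D)=1/M,\qquad u^*(\mathsf Z)=0,\qquad \mu(\mathsf Z)=\exp(-1/n).$$
Its predictions at the ends of the prefixes tend to $Y^*=(0,1,-\frac12,-\frac12,\frac12)$ as $n\to\infty$.

Parametrize the learner by its start values $V_0,V_1,V_2$, by $u=u(\mathsf D)$ and $\lambda=\lambda(\mathsf D)$, by $w=V(\mathsf Z)$, and by $\tau>0$ with $\lambda(\mathsf Z)=\exp(-\tau/n)$. These are smooth coordinates for $(V,\omega)$. The learner's predictions at the ends of the prefixes are
$$Y=\big(V_0,\ V_1,\ \lambda V_0+u,\ \lambda^2V_1+(1+\lambda)u,\ \lambda V_2+u\big).$$

On a compact parameter set, the squared errors in the prefixes and their derivatives are bounded, except for $(V_2-M)^2=M^2-2MV_2+V_2^2$. The steps at $\mathsf Z$ form Riemann sums. Since $M/n\to0$,
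$$\frac{2L-M^2}n\ \longrightarrow\ \Phi:=\sum_{i=1}^5\int_0^1\Big(w+(Y_i-w)\exp(-\tau s)-Y_i^*\exp(-s)\Big)^2ds.$$
The convergence is uniform on compact sets, together with the first two derivatives.

Suppose $\Phi=0$. The term $i=2$ and linear independence of exponentials force $\tau=1$ and $w=0$, and then $Y=Y^*$. This gives $V_0=0$, $V_1=1$, $u=-\frac12$, $\lambda(\lambda-\frac12)=0$ and $\lambda V_2=1$. So $\Phi$ has exactly one zero, at which $\lambda=\frac12$ and $V_2=2$.

The Hessian of $\Phi$ at this zero is positive definite. Indeed, the first variation of the $i$-th residual is
$$\dot w+(\dot Y_i-\dot w)\exp(-s)-\dot\tau\,Y_i^*s\exp(-s).$$
These all vanish only if $\dot w=\dot\tau=0$ and $\dot Y=0$. The Jacobian of $Y$ with respect to $(V_0,V_1,u,\lambda,V_2)$ is triangular there, with diagonal $(1,1,1,\frac12,\frac12)$, so the whole variation is zero.

Take a small closed ball around the zero on which the Hessian stays positive definite. For large $n$, the loss $L$ is strictly convex on this ball and attains its minimum in the interior. At this strict local minimum, $2L=M^2+o(n)$.

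All targets except the one at $\mathsf S_2$ are bounded. Hence $2L_0=M^2+O(n)$. The ordinary table with $V(\mathsf S_2)=M$ and all other entries zero has loss $O(n)$. Since $M^2/n\to\infty$, the theorem follows. ∎

#### A.3.2 Proof of Theorem 4

Apply the construction of A.2.2 with $c=1$, $l=0$, $n=2$ and $N=4$. Then $r=2$, and (7) gives $\Delta=\frac15-\frac14<0$. There are nine observations, and episodes have at most eight steps.

We obtain a strict local minimum $x^0$ over the set $\{\lambda(o)\in[0,1]\}$, with $\lambda\equiv1$. Up to sign, its entries $u(o)$ at gated observations are $\frac12$, $\frac7{10}$ and $U$.

Let $\mathcal N$ be the intersection of this set with a small closed ball around $x^0$. Let $\Sigma$ be the part of $\mathcal N$ on the bounding sphere. Choose the radius so that, on $\mathcal N$ and for all gated $o$,
$$\lambda(o)\ge\tfrac12,\qquad |u(o)|\ge\tfrac14,\qquad \partial_{\lambda(o)}L<0,\qquad L>0,$$
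and so that $\min_\Sigma L>L(x^0)$.

The comparator has gates in $\{0,1\}$. Move them slightly into $(0,1)$, keep $u^*$, and use the new predictions as targets. By compactness, all the displayed properties and the inequality on $\Sigma$ persist. The task is now fitted exactly at finite parameters $(V,\omega)$.

Start gradient flow at any finite $(V,\omega)$ whose image lies in $\mathcal N\setminus\Sigma$ and has loss below $\min_\Sigma L$. These initializations form a nonempty open set. The flow exists for all time, because the integral of its squared speed is at most the initial loss. The loss never increases, so the image cannot reach $\Sigma$ and stays in $\mathcal N$. Thus the loss stays at or above $\min_{\mathcal N}L>0$.

Suppose $\min_o\beta(o)$ does not tend to zero. Since $u$ is bounded and $\beta\le\frac12$ on $\mathcal N$, the flow then has a finite accumulation point. Every finite accumulation point of a gradient flow is critical. The map $(V,\omega)\mapsto(u,\lambda)$ is a local diffeomorphism, so $\partial_{\lambda(o)}L=0$ at the image of that point. This contradicts the choice of $\mathcal N$.

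Hence $\min_o\beta(o)\to0$. Since $|V(o)|=|u(o)|/\beta(o)\ge1/(4\beta(o))$ for gated $o$, we conclude that $\max_o|V(o)|\to\infty$. ∎
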